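\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\iid}{\overset{\mathrm{iid}}{\sim}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Which Kernel Density Estimates Are Bayesian?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a kernel density estimator is used as a prediction rule, its predictive distributions converge to a random measure. This leaves open whether any Bayesian makes the same predictions. We answer that question in two senses, for bandwidths proportional to $n^{-\delta}$ with $0<\delta<1/d$. First, the estimator agrees with the posterior mean of some prior, up to an error negligible against its own standard error, if and only if its kernel is a spline kernel of order $1/\delta$. In one dimension this means that the kernel has Fourier transform $1/(1+b|t|^{1/\delta})$. The Gaussian kernel fails for every prior and every deterministic bandwidth sequence. Second, on the torus, its forecast of the entire future merges in total variation with that of a nondegenerate prior on positive continuous densities if and only if, in addition, $d=1$ and $\delta<1/2$. The prior is then an explicit squared Gaussian process, and predictive resampling is an asymptotically exact sampler for its posterior. For $\delta<1/3$ this holds at every fixed positive density of Sobolev smoothness $(1/\delta-1)/2$, which covers twice continuously differentiable densities with bandwidth $n^{-1/5}$.
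\end{abstract}

\section{Introduction}\label{sec-intro}

Bayesian predictive inference replaces the prior and the likelihood by a rule for predicting $X_{n+1}$ from $X_{1:n}$. One simulates the unobserved sequence $X_{n+1:\infty}$ from the rule and treats the law of the limiting predictive distribution as a posterior \citep{fong2023,fortini2025}. This procedure is called predictive resampling. An obvious candidate for the rule is the kernel density estimator (KDE)
\begin{align}\label{eq-kde}
    f_n(x)=\frac{1}{nh_n^d}\sum_{i=1}^n K\bigg(\frac{x-X_i}{h_n}\bigg),\qquad x\in\R^d.
\end{align}
\citet{hilbert2026a} proved that its predictive distributions converge weakly almost surely, so that the simulated data are asymptotically exchangeable, and that the limit has compact support under a moment condition. \citet{hilbert2026b} added conditions for absolute continuity of the limit and for uniform convergence of the densities. \citet{battiston2025} had earlier treated a recursive version with rapidly decaying bandwidths.

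Behind this work is the question of \citet{west1991}: is there a Bayesian model underlying the KDE? Convergence of the predictive distributions does not settle it. As \citet{dreassi2026} emphasize, an asymptotically exchangeable sequence can be singular with respect to its exchangeable limit and can lead to different inferences. West showed, under a regularity condition, that the predictive distributions form a martingale only for the Laplace kernel with $h_n\propto n^{-1/2}$. That result does not produce a prior for the Laplace kernel, and it does not exclude that other kernels are Bayesian in large samples.

In this work we determine which KDEs are Bayesian in large samples, in a weak sense and in a strong sense. The weak sense asks that $f_n$ equal a posterior mean up to an error negligible against its standard error. The strong sense asks that the two forecasts of the infinite future merge in total variation, as in \citet{blackwell1962}. We allow kernels with negative values, and these turn out to be essential. West's Laplace rule passes the weak test and just fails the strong one. Its higher-order analogues pass both, although only in one dimension.

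The kernels and priors that appear have a long history. \citet{kimeldorf1970} identified smoothing splines in regression as Gaussian posterior means, and \citet{silverman1984} found their equivalent kernel. Optimal linear density estimators go back to \citet{whittle1958} and \citet{watson1963}, whose formula is the starting point of our first proof. \citet{good1971} penalized the roughness of the square root of a density, and squared Gaussian processes are used as priors by \citet{holbrook2020}. The closest precursor of our positive results is \citet{eggermont1999}, who compare Good's penalized likelihood estimator with a Laplace KDE to obtain its rate of convergence. Merging needs much more than matching rates. We show that the KDE and a non-conjugate posterior mean differ by less than the parametric rate $n^{-1/2}$.

\section{Kernel Rules and Bayes Rules}\label{sec-main}

Throughout, $K\in L^1(\R^d)\cap L^2(\R^d)$ is real and even with $\int K=1$. Unless stated otherwise,
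\begin{align*}
    h_n=h_1n^{-\delta},\qquad h_1>0,\qquad 0<\delta<1/d,\qquad \alpha=1/\delta.
\end{align*}
This is the range of exponents for which $h_n\to0$ and $nh_n^d\to\infty$. Write $e_t(x)=\exp(-2\pi\mathrm{i}\,t^Tx)$, $\hat u(t)=\int e_tu$ and $\phi=\hat K$. We call $K$ a \emph{spline kernel of order $\alpha$} if
\begin{align*}
    \phi(t)=\frac{1}{1+\psi_0(t)},
\end{align*}
where $\psi_0$ is continuous, positive away from the origin, and satisfies $\psi_0(\lambda t)=|\lambda|^\alpha\psi_0(t)$. When $d=1$ this says $\psi_0(t)=b|t|^\alpha$ for some $b>0$.

Given a prior $\Pi$ on densities, $\bP$ and $\E$ refer to the Bayesian model
\begin{align*}
    f\sim\Pi,\qquad X_{1:\infty}\mid f\iid f.
\end{align*}
Its predictive density is the posterior mean $p_n=\E[f\mid X_{1:n}]$. The integrated variance of $f_n$ has order $1/(nh_n^d)$, so we call the KDE \emph{first-order Bayes} for $\Pi$ if
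\begin{align}\label{eq-first}
    nh_n^d\,\E\|f_n-p_n\|_2^2\to0.
\end{align}

\begin{theorem}[First-order Bayes kernels]\label{thm-first}
The KDE is first-order Bayes for some prior on densities on $\R^d$ if and only if $K$ is a spline kernel of order $1/\delta$. The prior can then be taken on continuous, compactly supported densities. If $K$ is not a spline kernel of any order, then \eqref{eq-first} fails for every prior and every deterministic sequence $h_n>0$.
\end{theorem}

The Gaussian, Student and Epanechnikov kernels are therefore never first-order Bayes, since their Fourier transforms decay exponentially or have zeros. A probability density cannot have $1-\phi(t)=o(|t|^2)$, so a nonnegative kernel needs $d<\alpha\le2$. This leaves only the Linnik kernels on $\R$, with $1/2\le\delta<1$. The only one with finite variance is the Laplace kernel with $\delta=1/2$, for which our prior is built from a squared Brownian bridge.

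For the strong sense we work on the torus $\T^d=\R^d/\Z^d$, where a density can be bounded away from zero. There $f_n$ denotes the periodization of \eqref{eq-kde}. We call $K$ \emph{regular} if it is H\"older continuous and $|K(x)|\le C(1+|x|)^{-d-\gamma}$ for some $\gamma>0$. Spline kernels on $\R$ of order $\alpha>1$ are regular, because $\phi''$ and $|t|^\gamma\phi(t)$ are integrable for small $\gamma$. The prediction rule is
\begin{align}\label{eq-rule}
    X_{m+1}\mid X_{1:m}\sim f_m^*=f_m^+\Big/\int f_m^+,
\end{align}
which is just $f_m$ whenever $f_m\ge0$. Given data $X_{1:n}$, let $\sK_n$ be the law of $X_{n+1:\infty}$ generated by \eqref{eq-rule}, and let $\sB_n$ be its conditional law under $\bP$. Put
\begin{align*}
    D_n=\|\sK_n-\sB_n\|_{TV}=\sup_E|\sK_n(E)-\sB_n(E)|.
\end{align*}
We say that the KDE \emph{merges} with $\Pi$ if $\bP(D_n\to0)=1$. A prior is nondegenerate if it is not a point mass.

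\begin{theorem}[Merging kernels]\label{thm-merge}
Let $K$ be regular. The KDE merges with some nondegenerate prior on strictly positive continuous densities on $\T^d$ if and only if
\begin{align}\label{eq-class}
    d=1,\qquad \delta<\tfrac12,\qquad \phi(t)=\frac{1}{1+b|t|^{1/\delta}}\quad\text{for some }b>0.
\end{align}
On $\R^d$, a KDE with a regular nonnegative kernel merges with no prior on continuous, compactly supported densities.
\end{theorem}

Under \eqref{eq-class} the prior is explicit. Put $\psi(k)=b|h_1k|^\alpha$, take independent standard normal variables $Z_k,Z_k'$, and set
\begin{align}\label{eq-prior}
    G(x)=\sum_{k\ge1}\frac{Z_k\cos2\pi kx+Z_k'\sin2\pi kx}{\sqrt{2\psi(k)}},\qquad a=\sqrt{1-\|G\|_2^2},\qquad g=a+G.
\end{align}
Let $\kappa=\min g$. Reweight the law of $G$ by a density proportional to $\rho=\exp(-e^{1/\kappa})$, where $\rho=0$ unless $\|G\|_2<1$ and $\kappa>0$. We write $\Pi_\psi$ for the resulting law of the density $f=g^2$. It does not depend on $n$, and the weight serves only to keep $g$ away from zero.

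Merging concerns almost every density drawn from the prior. The next result applies to a given density.

\begin{theorem}[Merging at a fixed density]\label{thm-fixed}
Assume \eqref{eq-class} with $\delta<1/3$, and take $\Pi=\Pi_\psi$. Let $X_{1:n}\iid f_0$, where $f_0$ is a strictly positive continuous density on $\T$ with $\sum_k|k|^{\alpha-1}|\hat f_0(k)|^2<\infty$. Then $\E_{f_0}D_n=O(n^{-\eta})$ for some $\eta>0$ depending only on $\delta$.
\end{theorem}

Under $\sB_n$ the estimates $f_m$ converge uniformly as $m\to\infty$, by Lemma~\ref{lem-iid}, and the law of their limit is the posterior $\Pi(\cdot\mid X_{1:n})$. Hence predictive resampling from the KDE has a uniform limit with probability at least $1-D_n$, and its output is within $D_n$ in total variation of the Bayesian posterior on the whole density. In particular the two methods give asymptotically the same probability to every credible band and to every hypothesis about the shape of $f$. With the customary $h_n\propto n^{-1/5}$ and $\phi(t)=1/(1+|t|^5)$, this holds at every positive $f_0\in C^2(\T)$. With $h_n\propto n^{-1/4}$ it holds for Silverman's kernel $\frac12e^{-|x|/\sqrt2}\sin(|x|/\sqrt2+\pi/4)$.

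The reason for squaring a Gaussian process can be seen informally. For a spline kernel, the KDE solves $(n+A)f_n=\sum_{i\le n}\delta_{X_i}$, where $A$ is the Fourier multiplier with symbol $\psi$. Integrating the posterior of $g$ by parts, in the direction that multiplies $g$ by a test function, suggests $np_n+\E[2gAg\mid X_{1:n}]=\sum_{i\le n}\delta_{X_i}$. Since $g$ is rough, $2gAg$ is the leading part of $A(g^2)$, and the two equations nearly coincide. The product $gAg$ does not exist, so the proofs truncate one factor and estimate the remainder.

\section{Proofs}\label{sec-proof}

\subsection{Notation}

Let $\F_n=\sigma(X_{1:n})$ and $N=\lceil n^\delta\rceil$, so that $N\asymp1/h_n$, $N^\alpha\asymp n$ and $N^d=o(n)$. Positive constants $c,C$ may change from line to line, and $n$ is taken large. Put
\begin{align*}
    T_n(t)=\sum_{i\le n}e_t(X_i),\qquad \nu_n(w)=\sum_{i\le n}w(X_i)-n\int wf.
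\end{align*}
Then $\hat f_n(t)=\phi(h_nt)T_n(t)/n$, with $t\in\Z^d$ on the torus. For a spline kernel of order $\alpha$, let $\psi=h_1^\alpha\psi_0$ and define $A$ by $\widehat{Au}=\psi\hat u$. In this case $\hat f_n=T_n/(n+\psi)$, and so
\begin{align}\label{eq-resolvent}
    \{n+\psi(t)\}\{\hat f_n(t)-\hat p_n(t)\}=\E[\nu_n(e_t)-\psi(t)\hat f(t)\mid\F_n].
\end{align}

Both of our priors have the following form. The process $G$ is centered Gaussian under an expectation $\E_0$, and its Cameron--Martin space $\cH$ has norm $\|u\|_\cH^2=4\int uAu$. Its law is reweighted by a bounded function $\rho$, and $f=g^2$ for a function $g$ of $G$ with $\|g\|_2=1$. In particular $\E U\le C\,\E_0U$ for $U\ge0$. For a finite sum $v=\sum_lF_l(G)v_l$ with smooth deterministic $v_l\in\cH$, write $\partial_v=\sum_lF_l\partial_{v_l}$ for the derivative in $G$ along $v$, and $\dv v=\sum_l\partial_{v_l}F_l$. Lemma~\ref{lem-parts} gives
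\begin{align}\label{eq-parts}
    \E\Big[2\nu_n\Big(\frac{\partial_vg}{g}\Big)+\partial_v\log\rho+\dv v-4\int G\,Av\;\Big|\;\F_n\Big]=0.
\end{align}
This extends to complex $v$ by linearity. We will combine \eqref{eq-resolvent} and \eqref{eq-parts} to write $f_n-p_n$ as the conditional expectation of a remainder. By Jensen's inequality, it then suffices to bound the remainder under the prior.

\subsection{Only spline kernels are first-order Bayes}\label{sec-nec1}

Suppose \eqref{eq-first} holds for some prior and some sequence $h_n>0$. Let $s(t)=\E|\hat f(t)|^2\in[0,1]$. Then
\begin{align*}
    \E|T_n|^2=n\{1+(n-1)s\}\ge n,\qquad \E[\hat p_n\overline{T_n}]=\E[\hat f\,\overline{T_n}]=ns.
\end{align*}
For $\lambda\ge1$ and $z\in[0,1]$ put $M_\lambda(z)=\lambda z/\{1+(\lambda-1)z\}$, and let $w_n=M_n(s)$. This is the optimal linear filter of \citet{watson1963}, averaged spectrum in place of $|\hat f|^2$. We have
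\begin{align*}
    \E[(\hat f_n-\hat p_n)(t)\overline{T_n(t)}]=n^{-1}\{\phi(h_nt)-w_n(t)\}\,\E|T_n(t)|^2.
\end{align*}
The Cauchy--Schwarz inequality and Plancherel's theorem now give
\begin{align*}
    nh_n^d\,\E\|f_n-p_n\|_2^2\ge\int\{\phi(t)-w_n(t/h_n)\}^2\,dt.
\end{align*}
Thus $w_n(\cdot/h_n)\to\phi$ in $L^2$, and $0\le\phi\le1$.

The maps $M_\lambda$ satisfy $M_\lambda\circ M_\mu=M_{\lambda\mu}$ and $|M_\mu(z)-M_\lambda(z')|\le\mu|z-z'|+|\mu-\lambda|z'$. Fix $\lambda\ge1$ and let $m=\lceil\lambda n\rceil$. Since $w_m=M_{m/n}(w_n)$, we have both $w_m(\cdot/h_n)\to M_\lambda(\phi)$ and $w_m(\cdot/h_m)\to\phi$ in $L^2$. Comparing norms,
\begin{align*}
    h_m/h_n\to\theta(\lambda)=\big(\|\phi\|_2/\|M_\lambda(\phi)\|_2\big)^{2/d}.
\end{align*}
Comparing the limits themselves, $\phi(\theta(\lambda)t)=M_\lambda(\phi(t))$ for all $t$. Applying this twice and taking norms gives $\theta(\lambda\mu)=\theta(\lambda)\theta(\mu)$. The function $\theta$ is continuous, and $\theta(\lambda)<1$ for $\lambda>1$. Therefore $\theta(\lambda)=\lambda^{-\gamma}$ for some $\gamma>0$, and
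\begin{align}\label{eq-functional}
    \phi(\lambda^{-\gamma}t)\{1+(\lambda-1)\phi(t)\}=\lambda\phi(t),\qquad t\in\R^d,\ \lambda\ge1.
\end{align}
If $h_n=h_1n^{-\delta}$ then $\gamma=\delta$.

Any kernel satisfying \eqref{eq-functional} is a spline kernel of order $1/\gamma$. Indeed, $\phi(t)=0$ would give $\phi(\lambda^{-\gamma}t)=0$ for all $\lambda$, contradicting $\phi(0)=1$. So $\phi>0$, and \eqref{eq-functional} says that $\psi_0=1/\phi-1$ satisfies $\psi_0(\lambda^{-\gamma}t)=\psi_0(t)/\lambda$. Finally $\psi_0>0$ away from the origin because $\phi$ vanishes at infinity.

\subsection{A prior for every spline kernel}

Let $K$ be a spline kernel of order $\alpha>d$, and let $O$ be the open unit ball. Let $\cH$ be the completion of $C_c^\infty(O)$ in the norm $\|u\|_\cH^2=4\int\psi|\hat u|^2$. Since $|\hat u|^2\le|O|\,\|u\|_2^2$, a small fixed ball of frequencies carries at most half of $\|u\|_2^2$. Hence $\|u\|_\cH^2\ge c\int(1+|t|)^\alpha|\hat u|^2$. Choose an orthonormal basis $u_j\in C_c^\infty(O)$ of $\cH$, and put $G=\sum_jZ_ju_j$ with $Z_j\iid N(0,1)$. By duality, for a finite signed measure or an $L^2$ function $w$,
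\begin{align}\label{eq-dual}
    \E_0\Big|\int Gw\Big|^2\le C\int(1+|t|)^{-\alpha}|\hat w(t)|^2\,dt.
\end{align}
As $\alpha>d$, the process $G$ has a continuous variance and, by Kolmogorov's criterion, continuous paths supported in $\overline O$. By Dini's theorem, $\epsilon_J=\sup_x\sum_{j>J}u_j(x)^2\to0$.

Fix $\chi\in C_c^\infty(O)$ with $\|\chi\|_2=1$, and let $\rho=(1-16\|G\|_2^2)_+^2$. Centered Gaussian measures charge every ball about the origin, so $\E_0\rho>0$. On $\{\rho>0\}$ set $g=a\chi+G$, where $a$ is the positive solution of $\|g\|_2=1$. Then
\begin{align*}
    |a|\le2,\qquad \int g\chi\ge\frac12,\qquad \partial_va=-\int gv\Big/\int g\chi.
\end{align*}
The prior is the law of $f=g^2$. Write $g=g_J+r$ with $g_J=a\chi+\sum_{j\le J}Z_ju_j$.

We first show that for $R\ge1$, with $C$ independent of $J$,
\begin{align}\label{eq-tails}
    \E\int_{|t|\ge R}|\widehat{r^2}|^2\le C\epsilon_JR^{d-\alpha},\qquad \E\int_{|t|\ge R}|\hat f|^2\le CR^{d-\alpha}.
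\end{align}
Let $\Delta_yu=u(\cdot+y)-u$ and fix an integer $\ell>\alpha$. For $\ell\le i\le2\ell$, \eqref{eq-dual} gives
\begin{align*}
    \E_0|\Delta_y^ir(x)|^2\le\E_0|\Delta_y^iG(x)|^2\le C\int|e_t(y)-1|^{2i}|t|^{-\alpha}\,dt\le C|y|^{\alpha-d}.
\end{align*}
For every $i\le2\ell$ we also have $\E_0|\Delta_y^ir(x)|^2\le C\epsilon_J$. In the Leibniz formula
\begin{align*}
    \Delta_y^{2\ell}(r^2)(x)=\sum_i\binom{2\ell}{i}\Delta_y^ir(x)\,\Delta_y^{2\ell-i}r(x+iy),
\end{align*}
each term has a factor with at least $\ell$ differences. Both factors are Gaussian, so $\E\|\Delta_y^{2\ell}(r^2)\|_2^2\le C\epsilon_J|y|^{\alpha-d}$ for $|y|\le1$. When $|t|\ge R$, the average of $|e_t(y)-1|^{4\ell}$ over $|y|\le1/R$ is at least $c$. Plancherel's theorem gives the first bound in \eqref{eq-tails}. The same argument with $a\chi+G$ in place of $r$ gives the second.

Now fix $J$ and $\eta\in(0,1)$. Write $U\approx V$ if $\E|U-V|^2=o(n)$ uniformly over $\eta N\le|t|\le N/\eta$. We apply \eqref{eq-parts} to $v=e_tg_J$ and examine each term. We have $\rho|\partial_v\log\rho|^2\le C\|g_J\|_2^2$, and
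\begin{align*}
    \dv v=\partial_{e_t\chi}a+4\sum_{j\le J}\int e_tu_jAu_j
\end{align*}
is bounded. So $\partial_v\log\rho+\dv v\approx0$. Next, $\partial_vg=e_tg-e_tr+(\partial_va)\chi$, and
\begin{align*}
    \E|(\partial_va)\nu_n(\chi/g)|^2\le4n\,\E|\widehat{gg_J}(t)|^2=o(n)
\end{align*}
by the Riemann--Lebesgue lemma and dominated convergence. So $\nu_n(\partial_vg/g)\approx\nu_n(e_t)-\nu_n(e_tr/g)$. Finally, for $u\in C_c^\infty(O)$, \eqref{eq-dual} gives
\begin{align*}
    \E_0\Big|\int G\{A(e_tu)-\psi(t)e_tu\}\Big|^2\le C\int\frac{|\psi(t-y)-\psi(t)|^2}{(1+|t-y|)^\alpha}|\hat u(y)|^2\,dy=o(|t|^\alpha).
\end{align*}
Here we used $\psi(t-y)-\psi(t)=o(|t|^\alpha)$ for fixed $y$, and the rapid decay of $\hat u$. Moreover, $2g_JG-(f-r^2)=g_J^2-2a\chi g_J$ is a combination of finitely many fixed functions in $C_c^\infty$, with coefficients having all moments. Therefore
\begin{align*}
    2\int G\,Av\approx2\psi(t)\widehat{g_JG}(t)\approx\psi(t)\{\hat f(t)-\widehat{r^2}(t)\}.
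\end{align*}
Combining these facts with \eqref{eq-resolvent} and \eqref{eq-parts},
\begin{align*}
    (n+\psi)(\hat f_n-\hat p_n)(t)\approx\E[\nu_n(e_tr/g)-\psi(t)\widehat{r^2}(t)\mid\F_n].
\end{align*}
We have $\E|\nu_n(e_tr/g)|^2\le n\E\|r\|_2^2\le Cn\epsilon_J$. Together with \eqref{eq-tails}, this shows that the frequencies $\eta N\le|t|\le N/\eta$ contribute at most $\{C_\eta\epsilon_J+o(1)\}N^d/n$ to $\E\|f_n-p_n\|_2^2$.

At the other frequencies we use
\begin{align*}
    \E|\hat f_n-\hat p_n|^2\le\E|\hat f_n-\hat f|^2\le\frac{n+\psi^2\,\E|\hat f|^2}{(n+\psi)^2}.
\end{align*}
Summing \eqref{eq-tails} over dyadic shells shows that they contribute at most $\{C\eta^d+C\eta^{\alpha-d}+o(1)\}N^d/n$. Letting $n\to\infty$, then $J\to\infty$, then $\eta\to0$ proves \eqref{eq-first}. This completes the proof of Theorem~\ref{thm-first}.

\subsection{A second-order estimate on the circle}

Assume \eqref{eq-class} and take the prior $\Pi_\psi$ from \eqref{eq-prior}. Now $\cH$ consists of functions of mean zero, and $\sigma_k^2=\E_0|\hat G(k)|^2=1/\{4\psi(k)\}$ for $k\neq0$. Since $\alpha>2$, the Fourier series of $G$ converges absolutely. Let $G_N$ be its partial sum over $|k|\le N$, and put $g_N=a+G_N$ and $r=g-g_N$. Almost surely under the prior,
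\begin{align*}
    0<\kappa\le a\le\|g_N\|_2\le1.
\end{align*}

Fix an integer $k\ne0$. Let $\beta=\int e_kg_Ng/\|g_N\|_2^2$, so that $|\beta|\le1/\kappa$. We apply \eqref{eq-parts} to
\begin{align*}
    v=(e_k-\beta)g_N-\int(e_k-\beta)g_N=\Big(e_kG_N-\int e_kG_N\Big)+ae_k-\beta G_N.
\end{align*}
The function $\partial_vg$ differs from $v$ by a constant, which is determined by $\int g\,\partial_vg=0$. By the choice of $\beta$,
\begin{align*}
    \partial_vg=(e_k-\beta)g_N,\qquad \nu_n(\partial_vg/g)=\nu_n(e_k)-\nu_n\big((e_k-\beta)r/g\big).
\end{align*}
The first summand of $v$ is linear in $G$ and has trace zero, since it shifts frequencies by $k$. Hence $\dv v=-\hat G(k)/a-2N\beta-\partial_{G_N}\beta$. Since $\|\partial_{G_N}g\|_2\le2/\kappa$, the quotient rule gives $|\partial_{G_N}\beta|\le8\kappa^{-3}$, and so
\begin{align}\label{eq-div}
    |\dv v+2N\beta|\le9\kappa^{-3}.
\end{align}
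Wherever $\kappa$ is differentiable, $\partial_v\kappa=\partial_vg(x_*)$ for any minimizer $x_*$ of $g$. Also $|g_N(x_*)|\le1+\|r\|_\infty$. Thus
\begin{align}\label{eq-rho}
    |\partial_v\log\rho|\le2\kappa^{-3}e^{1/\kappa}(1+\|r\|_\infty).
\end{align}
Finally $4\int GAv=4\int gA(e_kg_N)-\beta W$, where $W=\|G_N\|_\cH^2$ has the $\chi^2_{2N}$ law under $\E_0$. Now \eqref{eq-resolvent} and \eqref{eq-parts} give the exact identity
\begin{align}\label{eq-exact}
    \{n+\psi(k)\}\{\hat f_n(k)-\hat p_n(k)\}=\E[\Gamma_k+\Xi_k\mid\F_n],
\end{align}
where
\begin{align*}
    \Gamma_k&=2\int gA(e_kg_N)-\psi(k)\hat f(k),\\
    \Xi_k&=\nu_n\big((e_k-\beta)r/g\big)-\tfrac12\big\{\partial_v\log\rho+(\dv v+2N\beta)+\beta(W-2N)\big\}.
\end{align*}

We bound $\Xi_k$ first. Write $\|U\|_{(q)}=(\E|U|^q)^{1/q}$. The choice of $\rho$ gives $\E\exp(e^{1/\kappa})<\infty$. Hence, for $q\ge2$,
\begin{align*}
    \|e^{1/\kappa}\|_{(q)}\le Cq,\qquad \|1/\kappa\|_{(q)}\le\|\log q+e^{1/\kappa}/q\|_{(q)}\le C\log q.
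\end{align*}
We use two standard moment inequalities \citep{boucheron2013}. Gaussian concentration gives, for a seminorm $S$,
\begin{align}\label{eq-gauss}
    \|S(G)\|_{(q)}\le C\Big\{\E_0S(G)+\sqrt q\sup_{\|u\|_\cH\le1}S(u)\Big\}.
\end{align}
Bernstein's inequality bounds the conditional $L^q$ norm of $\nu_n(w)$ given $g$ by $C(\sqrt{nq}\,\|wg\|_2+q\|w\|_\infty)$, and gives $\|W-2N\|_{(q)}\le C(\sqrt{Nq}+q)$. From \eqref{eq-gauss} and $\|r\|_\infty\le\sum_{|j|>N}|\hat G(j)|$,
\begin{align*}
    \big\|\|r\|_2\big\|_{(q)}\le C\sqrt{(N+q)/n},\qquad \big\|\|r\|_\infty\big\|_{(q)}\le C\big(N^{1-\alpha/2}+\sqrt q\,N^{(1-\alpha)/2}\big).
\end{align*}
These bounds, together with \eqref{eq-div}, \eqref{eq-rho} and H\"older's inequality, give uniformly in $k$
\begin{align}\label{eq-xi}
    \|\Xi_k\|_{(q)}\le C\sqrt{q(N+q)}\,\log^3q,\qquad 2\le q\le N^{\alpha-1}.
\end{align}

For $\Gamma_k$, expand in Fourier coefficients to get $\Gamma_k/\{n+\psi(k)\}=\sum_{j+l=k}m(j,l)\hat g(j)\hat g(l)$, where
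\begin{align*}
    m(j,l)=\frac{1_{\{|j|\le N\}}\psi(l)+1_{\{|l|\le N\}}\psi(j)-\psi(j+l)}{n+\psi(j+l)}.
\end{align*}
This multiplier is symmetric and vanishes when $j=0$, so we may replace $\hat g$ by $\hat G$. With $\omega_j=\min(1,|j|/N)$, we have
\begin{align}\label{eq-mult}
    |m(j,l)|\le C\omega_j\omega_l^{\alpha-1},\qquad |j|\le|l|.
\end{align}
Indeed, if $|j|>N$ then $|m|\le1$. If $|j|\le N$, the numerator is at most $C|j||l|^{\alpha-1}$ in modulus, and the denominator is at least $c\max(N,|l|)^\alpha$.

Let $B^2=\sum_{k\ne0}|\Gamma_k|^2/\{n+\psi(k)\}^2$. Wick's formula and \eqref{eq-mult} give
\begin{align}\label{eq-B}
    \E B^2\le C\sum_{j\neq0}\omega_j^2\sigma_j^2\sum_{l\neq0}\omega_l^{2\alpha-2}\sigma_l^2\le C(N^{-2}\log N+N^{1-\alpha})N^{1-\alpha}.
\end{align}
We have $\hat f_n(0)=\hat p_n(0)$ and $\sum_k\{n+\psi(k)\}^{-2}\le CN/n^2$. So \eqref{eq-exact}, \eqref{eq-xi} and the inequalities of Jensen and Minkowski give
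\begin{align}\label{eq-moment}
    \big\|\|f_n-p_n\|_2\big\|_{(q)}\le\|B\|_{(q)}+\frac{C}{n}\sqrt{Nq(N+q)}\,\log^3q,\qquad 2\le q\le N^{\alpha-1}.
\end{align}
Taking $q=2$ and using \eqref{eq-B},
\begin{align}\label{eq-second}
    \E\|f_n-p_n\|_2^2\le C\big(n^{-2+2\delta}+n^{-1-\delta}\log n\big).
\end{align}

\subsection{Merging under the prior}

Let $H_n=\|\sqrt{f_n^*}-\sqrt{p_n}\|_2$. Normalizing a vector at most doubles its distance from a unit vector, and $\min p_n\ge\E[\kappa^2\mid\F_n]$. Hence, by Jensen's inequality,
\begin{align}\label{eq-hell}
    H_n\le2\big\|\sqrt{f_n^+}-\sqrt{p_n}\big\|_2\le\frac{2\|f_n-p_n\|_2}{\sqrt{\min p_n}}\le2\|f_n-p_n\|_2\,\E[1/\kappa\mid\F_n].
\end{align}
The last factor is an almost surely bounded martingale, and \eqref{eq-second} is summable because $\delta<1/2$. Thus $\sum_nH_n^2<\infty$ almost surely. By Lemma~\ref{lem-hell}, for $0<\epsilon<1$,
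\begin{align}\label{eq-tv}
    D_n\le2\sqrt\epsilon+\bP\Big(\sum_{m\ge n}H_m^2>\epsilon\;\Big|\;\F_n\Big).
\end{align}
Recall that if uniformly bounded variables $U_n$ converge almost surely to $U$, then $\E[U_n\mid\F_n]\to\E[U\mid\F_\infty]$ almost surely \citep{blackwell1962}. So the last term of \eqref{eq-tv} tends to zero almost surely. This proves that \eqref{eq-class} is sufficient in Theorem~\ref{thm-merge}.

\subsection{Merging under a fixed density}

Now let $\alpha>3$. We show that the event in \eqref{eq-tv} has prior probability so small that it remains unlikely when the data come from $f_0$. This change of measure is familiar from the theory of posterior contraction \citep{ghosal2017}.

Let $N\le q\le N^2$. By \eqref{eq-mult} and Young's convolution inequality,
\begin{align*}
    B\le C\Big(\sum_j\omega_j|\hat G(j)|\Big)\Big(\sum_l\omega_l^{2\alpha-2}|\hat G(l)|^2\Big)^{1/2}.
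\end{align*}
By \eqref{eq-gauss}, the second factor has $L^{2q}$ norm at most $C\sqrt{q/n}$. Split the first factor at $J=q^{1/\alpha}$. Since $\|G\|_2\le1$ under the prior, the terms with $|j|\le J$ sum to at most $CJ^{3/2}/N$. For the remaining terms, the mean in \eqref{eq-gauss} is at most $C(N^{-1}\log N+N^{1-\alpha/2})$ and the supremum is at most $CJ^{(3-\alpha)/2}/N$. Therefore
\begin{align*}
    \|B\|_{(q)}\le C\sqrt{q/n}\,\big(q^{3/(2\alpha)}/N+N^{1-\alpha/2}\big).
\end{align*}
Put $\gamma=(\alpha-3)/(2\alpha)\in(0,1/2)$. From \eqref{eq-moment} and \eqref{eq-hell},
\begin{align*}
    \|H_n\|_{(q)}\le Cn^{-1/2}N^{-\gamma}(q/N)\log^4q,\qquad N\le q\le N^2/2.
\end{align*}
With $q=N^{1+\gamma/4}$, Markov's inequality gives $\bP(H_n^2>n^{-1-\delta\gamma})\le e^{-q}$ for large $n$. Let $E_n$ be the event that $H_m^2>m^{-1-\delta\gamma}$ for some $m\ge n$. By a union bound and \eqref{eq-tv},
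\begin{align}\label{eq-rare}
    \bP(E_n)\le\exp(-cN^{1+\gamma/4}),\qquad D_n\le Cn^{-\delta\gamma/2}+\bP(E_n\mid\F_n).
\end{align}

Next we bound the prior mass near $f_0$. Sobolev spaces of order above $1/2$ on $\T$ are stable under composition with smooth functions, so $g_0=\sqrt{f_0}$ also satisfies $\sum_k|k|^{\alpha-1}|\hat g_0(k)|^2<\infty$. Let $V_n$ be the event that
\begin{align*}
    \max_{1\le k\le N}|\hat G(k)-\hat g_0(k)|\le1/n,\qquad \|r\|_2^2\le C_1N/n,\qquad \|r\|_\infty\le C_1N^{1-\alpha/2}.
\end{align*}
Under the Gaussian law the last two conditions are independent of the first, and they hold with probability at least $1/2$ if $C_1$ is large. The first holds with probability at least
\begin{align*}
    \prod_{k=1}^Ncn^{-2}\exp\big\{-4\psi(k)(|\hat g_0(k)|+1/n)^2\big\}\ge\exp(-CN\log n).
\end{align*}
On $V_n$, the function $G$ is within $C\sqrt{N/n}$ of $g_0-\int g_0$ in $L^2$, and within $o(1)$ of it uniformly. Since $\int g_0>0$, the same bounds hold for $g-g_0$. Thus on $V_n$ we have $\rho\ge c$ and $\KL(f_0\|f)\le\int(f_0-f)^2/f\le CN/n$. In particular $\bP(V_n)\ge\exp(-CN\log n)$.

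Let $\bP'$ be the law of $X_{1:\infty}$ under which $X_{1:n}\iid f_0$ and the rest of the sequence is drawn from $\sB_n$. Its divergence from the law of $X_{1:\infty}$ under $\bP$ comes only from the first $n$ coordinates. Restricting the prior to $V_n$ and using Jensen's inequality,
\begin{align*}
    \KL(\bP'\|\bP)\le n\sup_{V_n}\KL(f_0\|f)-\log\bP(V_n)\le CN\log n.
\end{align*}
The data processing inequality for the event $E_n$, together with \eqref{eq-rare}, gives
\begin{align*}
    \E_{f_0}\bP(E_n\mid\F_n)=\bP'(E_n)\le\frac{\KL(\bP'\|\bP)+\log2}{-\log\bP(E_n)}\le CN^{-\gamma/4}\log n.
\end{align*}
This proves Theorem~\ref{thm-fixed}, with any $\eta<\delta\gamma/4$.

\subsection{Merging forces a spline kernel}\label{sec-nec2}

Suppose that $K$ is regular and that the KDE merges with a nondegenerate prior on positive continuous densities on $\T^d$. By Lemma~\ref{lem-iid}, $f_m\to f$ uniformly almost surely. So almost surely there is an integer $M$ with $0\le f_m\le M$ for all large $m$. Let $\tau$ be the first $m\ge n$ at which these inequalities fail. Apply the convergence result quoted after \eqref{eq-tv} to $1_{\{\tau<\infty\}}$, for each integer $M$. It shows that almost surely $\sB_n(\tau<\infty)\to0$ for some $M$.

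We can therefore fix a nonconstant density $f$, an integer $M$ and one data sequence such that the conclusions of Lemma~\ref{lem-iid} hold, $D_n\to0$, and $\sK_n(\tau<\infty)\to0$. In this subsection and the next, $X_{1:n}$ is the initial segment of that sequence, and all expectations and $o_P$ terms refer to $\sK_n$.

Our tool is the following observation. Suppose a real statistic $S_n$ changes sign under some finite permutation of the future observations, and that
\begin{align}\label{eq-decomp}
    S_n=\mu_n+V_n+o_P(1),\qquad \E V_n=0,\qquad \sup_n\E V_n^2<\infty,
\end{align}
with $\mu_n$ nonrandom. Then $\mu_n\to0$. Indeed, $\sB_n$ is exchangeable, so the laws of $S_n$ and $-S_n$ under $\sK_n$ are within $2D_n$ in total variation. This forces $\mu_n$ to be bounded. Along any subsequence on which $\mu_n\to\mu$ and $V_n$ converges in law, the limit law of $S_n$ is symmetric and has mean $\mu$. Hence $\mu=0$.

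For $i>n$ let $\xi_i(k)=\{e_k(X_i)-\hat f_{i-1}(k)\}1_{\{i\le\tau\}}$. On $\{i\le\tau\}$ the variable $X_i$ is drawn from $f_{i-1}\le M$. So the $\xi_i$ are martingale differences, and for finitely supported $\F_{i-1}$-measurable coefficients $z_k$,
\begin{align}\label{eq-var}
    \E\Big[\Big|\sum_kz_k\xi_i(k)\Big|^2\;\Big|\;\F_{i-1}\Big]\le M\sum_k|z_k|^2.
\end{align}
On $\{m\le\tau\}$, solving the linear recursion for $T_m$ gives
\begin{align}\label{eq-linear}
    T_m=\Lambda_{n,m}T_n+\sum_{n<i\le m}\Lambda_{i,m}\xi_i,\qquad \Lambda_{i,m}(k)=\prod_{l=i}^{m-1}\Big(1+\frac{\phi(h_lk)}{l}\Big).
\end{align}
The products are uniformly bounded when $m/n$ is bounded. If $m/n\to\lambda$, then uniformly for bounded $h_nk$,
\begin{align*}
    \Lambda_{n,m}(k)=\Lambda(\lambda,h_nk)+o(1),\qquad \Lambda(\lambda,t)=\exp\int_1^\lambda\phi(u^{-\delta}t)\,\frac{du}{u}.
\end{align*}

Fix $s>0$ and let $\ell=\lfloor sn\rfloor$. For a finitely supported unit vector $z$, depending on $n$, put
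\begin{align*}
    S_n=n^{-1/2}\re\sum_kz_k(T_{n+2\ell}-2T_{n+\ell}+T_n)(k).
\end{align*}
Swapping the next two blocks of $\ell$ observations changes its sign. By \eqref{eq-var} and \eqref{eq-linear}, it has the form \eqref{eq-decomp} with
\begin{align*}
    \mu_n=n^{-1/2}\re\sum_kz_k(\Lambda_{n,n+2\ell}-2\Lambda_{n,n+\ell}+1)(k)\,T_n(k).
\end{align*}
Suppose $\Lambda(1+2s,t)-2\Lambda(1+s,t)+1$ is nonzero at some $t$. Then it is bounded away from zero on a ball, and by Lemma~\ref{lem-iid} we can choose $z$ so that $\mu_n\ge cN^{d/2}$ along a subsequence. This is impossible. Hence $\Lambda(1+2s,t)-1=2\{\Lambda(1+s,t)-1\}$ for all $s$ and $t$. Halving $s$ repeatedly gives $\Lambda(1+s,t)=1+s\phi(t)$. Differentiating in $s$ gives \eqref{eq-functional} with $\gamma=\delta$, so $K$ is a spline kernel of order $\alpha$.

\subsection{Merging forces dimension one and a large bandwidth}

For a spline kernel $\Lambda_{i,m}=(m+\psi)/(i+\psi)$, and on $\{m\le\tau\}$ equation \eqref{eq-linear} becomes
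\begin{align}\label{eq-mart}
    \hat f_m=\hat f_n+\sum_{n<i\le m}\frac{\xi_i}{i+\psi}.
\end{align}
The linear statistics above now have $\mu_n=0$, so we use a bilinear one. Define
\begin{align*}
    Y=T_{2n}-T_n-n\hat f_n,\qquad Y'=T_{3n}-T_{2n}-n\hat f_n.
\end{align*}
On $\{\tau=\infty\}$ we have $Y=\sum_iU_i\xi_i$ and $Y'=\sum_iU_i'\xi_i$, with sums over $n<i\le3n$ and
\begin{align*}
    (U_i,U_i')=\Big(\frac{2n+\psi}{i+\psi},\frac{n}{i+\psi}\Big)\text{ for }i\le2n,\qquad (U_i,U_i')=\Big(0,\frac{3n+\psi}{i+\psi}\Big)\text{ for }i>2n.
\end{align*}
All these multipliers lie in $[0,2]$. Let $\cA=\{j\in\Z^d:N\le|j|\le4N\}$, so that $|\cA|=o(n)$ and $\psi\asymp n$ on $\cA$. For $j,l\in\cA$ put
\begin{align*}
    z_{jl}=\frac{\psi(j)-\psi(l)}{n}\,\overline{\hat f_n(j+l)},\qquad S_n=\frac{1}{n\|z\|}\re\sum_{j,l\in\cA}z_{jl}Y(j)Y'(l).
\end{align*}
Here $\|z\|^2=\sum|z_{jl}|^2$, and we discard those $n$ for which $z=0$. As $z$ is antisymmetric, swapping the next two blocks of $n$ observations changes the sign of $S_n$. We claim that $S_n$ has the form \eqref{eq-decomp} with $\mu_n\ge c\|z\|$.

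Expand $Y(j)Y'(l)$ as a sum over pairs $(i,i')$. The terms with $i\ne i'$ have mean zero. Applying \eqref{eq-var} to the later index and then to the earlier one, their total has second moment at most $CM^2n^2\|z\|^2$. These terms make up $V_n$.

The terms with $i=i'$ vanish unless $i\le2n$, and then they are
\begin{align*}
    R_i=\sum_{j,l}y_{jl}\xi_i(j)\xi_i(l),\qquad y_{jl}=z_{jl}U_i(j)U_i'(l).
\end{align*}
By $|\xi_i(j)|\le2$, the Cauchy--Schwarz inequality in $j$, and \eqref{eq-var}, we have $\E|R_i|^2\le C|\cA|\,\|z\|^2$. Hence $\sum_i(R_i-\E[R_i\mid\F_{i-1}])=o_P(n\|z\|)$. Moreover,
\begin{align*}
    \E[R_i\mid\F_{i-1}]=1_{\{i\le\tau\}}\sum_{j,l}y_{jl}\{\hat f_{i-1}(j+l)-\hat f_{i-1}(j)\hat f_{i-1}(l)\}.
\end{align*}
Note that $\sum_k|\sum_{j+l=k}y_{jl}|^2\le C|\cA|\,\|z\|^2$. So by \eqref{eq-var} and \eqref{eq-mart}, replacing $\hat f_{i-1}(j+l)$ by $\hat f_n(j+l)$ makes an error with second moment at most $C|\cA|\,\|z\|^2/n=o(\|z\|^2)$. The part involving $\hat f_{i-1}(j)\hat f_{i-1}(l)$ has expected modulus at most
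\begin{align*}
    C\|z\|\Big(\sum_{j\in\cA}|\hat f_n(j)|^2+\frac{|\cA|}{n}\Big)=o(\|z\|),
\end{align*}
because $f_n\to f$ in $L^2$. Both bounds are uniform in $i$. So \eqref{eq-decomp} holds with
\begin{align*}
    \mu_n&=\frac{1}{n\|z\|}\sum_{n<i\le2n}\sum_{j,l}z_{jl}\hat f_n(j+l)\frac{n\{2n+\psi(j)\}}{\{i+\psi(j)\}\{i+\psi(l)\}}\\
    &=\frac{1}{2n\|z\|}\sum_{n<i\le2n}\sum_{j,l}\frac{n^2|z_{jl}|^2}{\{i+\psi(j)\}\{i+\psi(l)\}}\ge c\|z\|,
\end{align*}
where the second equality uses antisymmetry. This proves the claim, and we conclude that
\begin{align}\label{eq-curl}
    \|z\|^2=\sum_k|\hat f_n(k)|^2Q_n(k)\to0,\qquad Q_n(k)=\sum_{j:\,j,\,j-k\in\cA}\frac{\{\psi(j)-\psi(j-k)\}^2}{n^2}.
\end{align}

Since $f$ is nonconstant, there is $k\ne0$ with $\hat f(k)\ne0$. Let $L=\lfloor N/|k|\rfloor$, and consider the lattice points $j$ within $\eta N$ of $2Nk/|k|$, for a small fixed $\eta$. The progression $j,j+k,\ldots,j+Lk$ stays in $\cA$, and by homogeneity and continuity $\psi(j+Lk)-\psi(j)\ge cn$. The squared increments of $\psi$ along it therefore sum to at least $cn^2/L$. There are at least $cN^d$ such points $j$, and each increment occurs in at most $L$ of the progressions. Thus $Q_n(k)\ge cN^{d-2}$. Since $\hat f_n(k)\to\hat f(k)$, \eqref{eq-curl} forces $d=1$.

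Now let $d=1$ and $N\le k\le2N$. The terms with $3N\le j\le4N$ show that $Q_n(k)\ge cN$. By Lemma~\ref{lem-iid}, $\sum_{N\le k\le2N}|\hat f_n(k)|^2\ge cN/n$ along a subsequence. Along it $\|z\|^2\ge cN^2/n$, so \eqref{eq-curl} forces $\delta<1/2$. This proves that \eqref{eq-class} is necessary.

Finally, suppose that a KDE with regular $K\ge0$ merges with a prior on continuous, compactly supported densities on $\R^d$. Reduce all observations modulo $R\Z^d$, where $R$ is so large that the periodization of $f$ is nonconstant with positive probability, and rescale to $\T^d$. The image of $\sK_n$ is the periodized kernel rule, the image of $\sB_n$ is exchangeable, and their distance is at most $D_n$. The last two subsections apply to these images, because strict positivity of $f$ was used only to ensure $f_m\ge0$. They give \eqref{eq-class}, which no nonnegative kernel satisfies. This completes the proof of Theorem~\ref{thm-merge}.

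\section{Discussion}\label{sec-conc}

In frequentist work the choice of kernel is usually regarded as secondary to the choice of bandwidth. For a Bayesian interpretation the two cannot be separated: on the line, the bandwidth exponent determines the kernel up to scale. Our priors also say what a user of such a KDE may be taken to believe, namely that the square root of the density fluctuates like a Gaussian process with spectral density $1/(4\psi)$.

The recursive estimator $\tilde f_n(x)=n^{-1}\sum_ih_i^{-d}K((x-X_i)/h_i)$, also studied by \citet{hilbert2026a}, is never first-order Bayes with our bandwidths. Since $p_n$ is symmetric in the data, $\E\|\tilde f_n-p_n\|_2^2$ is at least the mean squared distance from $\tilde f_n$ to its symmetrization. That equals
\begin{align*}
    \frac{1}{n^2}\int\{1-s(t)\}\sum_{i\le n}\Big\{\phi(h_it)-\frac1n\sum_{l\le n}\phi(h_lt)\Big\}^2dt,
\end{align*}
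with $s$ as in Section~\ref{sec-nec1}. As $s$ vanishes at infinity, Fatou's lemma shows that this is eventually at least $c/(nh_n^d)$.

For $\alpha\le2$ and $d=1$, the spline rule has the resolvent form that \citet{stephens2000} use to approximate predictive distributions in population genetics. The obstruction \eqref{eq-curl} resembles the failure of reversibility for Fleming--Viot processes with parent-dependent mutation \citep{li1999}.

We have not determined whether a signed kernel can merge with a prior on the real line, where the density must approach zero. We also leave open whether Theorem~\ref{thm-fixed} extends to $1/3\le\delta<1/2$, and what happens when the bandwidth is selected from the data.

\appendix

\section*{Appendix 1}

\begin{lemma}\label{lem-parts}
Identity \eqref{eq-parts} holds for the two priors and vector fields used in Section~\ref{sec-proof}.
\end{lemma}

\begin{proof}
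By linearity we may take $F_l$ and $v_l$ real. Fix $x_{1:n}$ and let $L=\rho\prod_ig(x_i)^2$, with $F_lL=0$ wherever $\rho=0$. Each $F_lL$ is locally Lipschitz along the span of the $v_l$, and it and its derivatives have all moments under $\E_0$. On $\R^d$ this holds because $\rho$ is $C^1$ and $a$ is smooth on a neighborhood of $\{\|G\|_2\le1/4\}$. On the circle it holds because $\kappa^{-j}e^{1/\kappa}\rho\to0$ as $\kappa\downarrow0$, for every $j$. Gaussian integration by parts gives
\begin{align*}
    \E_0\big[\partial_{v_l}(F_lL)\big]=\E_0\Big[F_lL\cdot4\int G\,Av_l\Big].
\end{align*}
The derivative of a Lipschitz function vanishes almost everywhere on its zero set. Summing over $l$ therefore gives
\begin{align*}
    \E_0\Big[L\Big\{2\sum_i\frac{\partial_vg}{g}(x_i)+\partial_v\log\rho+\dv v-4\int G\,Av\Big\}\Big]=0.
\end{align*}
The posterior of $G$ has density proportional to $L$. Also $\int(\partial_vg/g)f=\int g\,\partial_vg=0$, so the sum over $i$ equals $\nu_n(\partial_vg/g)$.
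\end{proof}

The next lemma is a quantitative form of the Hellinger criterion of \citet{kabanov1977}.

\begin{lemma}\label{lem-hell}
If the predictive densities $p_m$ are strictly positive, then \eqref{eq-tv} holds.
\end{lemma}

\begin{proof}
Let $\sigma$ be the first $m\ge n$ with $\sum_{l=n}^mH_l^2>\epsilon$. Let $\sK'$ be the law that draws $X_{m+1}$ from $f_m^*$ when $m<\sigma$ and from $p_m$ otherwise. Let $L_m$ be its likelihood ratio with respect to $\sB_n$ on $\F_m$. Under $\sB_n$, the process
\begin{align*}
    \sqrt{L_m}\Big/\prod_{n\le l<m\wedge\sigma}(1-H_l^2/2)
\end{align*}
is a martingale of mean one, and the product is at least $1-\epsilon/2$. So $\sqrt{L_m}$ has mean at least $1-\epsilon/2$ for every $m$, which gives $\|\sK'-\sB_n\|_{TV}\le\sqrt\epsilon$. The laws $\sK_n$ and $\sK'$ can be coupled to agree on $\{\sigma=\infty\}$. Hence $\|\sK_n-\sK'\|_{TV}\le\sK'(\sigma<\infty)\le\sB_n(\sigma<\infty)+\sqrt\epsilon$.
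\end{proof}

\begin{lemma}\label{lem-iid}
Let $K$ be regular, and let $X_{1:\infty}\iid f$ for a continuous density $f$ on $\T^d$. Almost surely, $\|f_n-f\|_\infty\to0$, and for every nonempty open ball $O\subseteq\R^d$,
\begin{align*}
    \limsup_{n}\frac{1}{nN^d}\sum_{k\in\Z^d:\,k/N\in O}|T_n(k)|^2>0.
\end{align*}
\end{lemma}

\begin{proof}
The periodized kernel is bounded by $Ch_n^{-d}$, has bounded $L^1$ norm, and has a H\"older constant that grows polynomially in $n$. Bernstein's inequality bounds the probability of $|f_n(x)-\E_ff_n(x)|>\epsilon$ by $2\exp(-c_\epsilon nh_n^d)$. A union bound over a grid of polynomial size and the Borel--Cantelli lemma give the first claim, since $\E_ff_n\to f$ uniformly.

For the second claim it suffices to treat one ball with rational center and radius. It contains $L\asymp N^d$ points $k/N$, and we regard all sequences below as vectors indexed by these $k$. Write $T_n=n\hat f+\zeta$, where $\zeta=\sum_{i\le n}Y_i$ and $Y_i(k)=e_k(X_i)-\hat f(k)$. Then
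\begin{align*}
    \|Y_i\|^2\le4L,\qquad L-\|f\|_2^2\le\E_f\|Y_i\|^2\le L,\qquad \E_f|\langle Y_i,z\rangle|^2\le\|f\|_\infty\|z\|^2.
\end{align*}
So $\|\zeta\|^2$ has mean $\{1+o(1)\}nL$ and variance $O(nL^2+n^2L)$. The component of $\zeta$ along $\hat f$ has squared norm $O_P(n)$. Projecting out that direction gives $\|T_n\|^2\ge\{1-o_P(1)\}nL$. Hence almost surely $\|T_n\|^2\ge nL/2$ infinitely often.
\end{proof}

\end{document}
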